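# Beyond the Normalized Gap: Subgame Perfect Gradient Methods for Every Radius

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Subgame Perfect Gradient Method (SPGM) of Grimmer, Shu and Wang minimizes, in each of its subgames, the worst-case ratio of the final objective gap to $R^2$, where $R$ is the initial distance to a minimizer. This ratio records only the least favorable $R$. In sufficiently high dimension, we determine the exact minimax gap separately for every $R$, after any history and with any number $q$ of queries remaining. The known subgame value is one tangent to this curve. Our main result is a single method, never told $R$, that attains the entire curve within a factor $1+O(q^{-1/4}\log q)$ as $q\to\infty$, uniformly over its subgames. SPGM can miss the curve by a factor $\Omega(q)$, and no deterministic method without access to $R$ can avoid a factor $1+\Omega(1/q)$. The main tool is a way for many accelerated runs to share one gradient per iteration at lower-order cost.

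## 1 Introduction

We study first-order minimization of an $L$-smooth convex function $f:\mathbb R^d\to\mathbb R$ with a minimizer $x_\star$ and minimum value $f_\star$, starting from a point $x_0$. Replacing $f$ by $f(x_0+\cdot)/L$, we assume throughout that $L=1$ and $x_0=0$.

The Optimized Gradient Method (OGM) [3, 4] has the best possible worst-case bound on the normalized gap $2(f(x_N)-f_\star)/\|x_\star\|^2$ in high dimension [5]. Grimmer, Shu and Wang [1, Theorem 1] made this statement dynamic. After $n$ oracle responses, their method SPGM guarantees
$$f(x_N)-f_\star\le \frac{\|x_\star\|^2}{2\tau_{n,N}},\tag{1}$$
where $\tau_{n,N}$ depends on those responses. If $d\ge N+2$, no gradient-span continuation guarantees a larger coefficient. Hallak [2] extended this result to arbitrary histories and all deterministic continuations.

Before the first query, the problem is scale invariant, so normalizing by $\|x_\star\|^2$ loses nothing. The first response breaks this invariance. For instance, after observing $g_0=\nabla f(0)$, one can use $q$ further queries to reach a gap of at most $(\|x_\star\|^2-\|g_0\|^2)/(q+1)^2$. This can be smaller than (1) by an arbitrarily large factor.

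Our first contribution replaces the right-hand side of (1) by the exact minimax gap at each distance. The method attaining it needs to know the distance. Our second and main contribution removes this need, at the cost of a factor tending to one.

### 1.1 The minimization game at a given radius

For $x\in\mathbb R^d$, write $x^+=x-\nabla f(x)$ and $f(x)^+=f(x)-\frac12\|\nabla f(x)\|^2$. A *history* is a set $\mathcal H=\{(x_i,f_i,g_i)\}_{i=0}^{n-1}$ of points, values and gradients of some $1$-smooth convex function, with $n\ge1$. The points other than $x_0=0$ are arbitrary. Let $\mathcal S_{\mathcal H}$ be the span of all $x_i$ and $g_i$. Let $\mathcal F_R^{\mathcal H}$ be the set of $1$-smooth convex functions that agree with $\mathcal H$ and have a minimizer of norm at most $R$.

In the subgame $(\mathcal H,q)$ at radius $R$, Alice makes at most $q$ further queries and then outputs any point $x_{\rm out}$. Bob answers consistently with some $f\in\mathcal F_R^{\mathcal H}$, and Alice loses $f(x_{\rm out})-f_\star$. Round $n$ of [1] corresponds to $q=N-n$ and $x_{\rm out}=x_N$.

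To state the value of this subgame, define
$$m_{\mathcal H}(w)=\max_i\{f_i^++\langle g_i,w-x_i^+\rangle\},\qquad u_{\mathcal H}=\min_i f_i^+,\qquad \mathcal C_{\mathcal H}=\{w:m_{\mathcal H}(w)\le u_{\mathcal H}\}.$$
Let $y_{\mathcal H}=x_i^+$ for an index attaining $u_{\mathcal H}$. For $\tau\ge0$, consider the convex quadratic program
$$\Psi_{\mathcal H}(\tau)=\min_{w\in\mathcal C_{\mathcal H}}\Big\{\tau\big(m_{\mathcal H}(w)-u_{\mathcal H}\big)+\tfrac12\|w\|^2\Big\},\tag{2}$$
and call its minimizer $z_{\mathcal H}(\tau)$. We drop the subscript $\mathcal H$ when it is clear. We will see that $\mathcal F_R^{\mathcal H}$ is nonempty exactly when $R\ge R_{\mathcal H}:=\|z_{\mathcal H}(0)\|$.

The OGM increments are $\delta(\tau)=1+\sqrt{1+2\tau}$ and $\bar\delta(\tau)=(1+\sqrt{1+4\tau})/2$. Set
$$\Theta_0(\tau)=\tau+\bar\delta(\tau),\qquad \Theta_q(\tau)=\Theta_{q-1}(\tau+\delta(\tau)),$$
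and define
$$V_q(\mathcal H,R)=\inf_{\tau\ge0}\frac{R^2/2-\Psi_{\mathcal H}(\tau)}{\Theta_q(\tau)}.\tag{3}$$

### 1.2 Subgame perfection at every radius

**Theorem 1.** *Let $\mathcal H$ be any history, $q\ge0$ and $R\ge R_{\mathcal H}$. For every $f\in\mathcal F_R^{\mathcal H}$, Algorithm 1 satisfies*
$$f(x_{\rm out})-f_\star\le V_q(\mathcal H,R).$$
*If $\dim\mathcal S_{\mathcal H}^\perp\ge q+1$, then for every deterministic method, even one that knows $R$, there is an $f\in\mathcal F_R^{\mathcal H}$ with*
$$f(x_{\rm out})-f_\star\ge V_q(\mathcal H,R).$$

By (3), $V_q$ is concave in $R^2$. The bounds of [1, 2] are its tangent through the origin (Remark 1). In particular, on histories generated by SPGM,
$$\max_R \frac{V_{N-n}(\mathcal H,R)}{R^2/2}=\frac1{\tau_{n,N}}.$$

Different radii call for different queries. Nevertheless, one method serves all of them asymptotically.

**Theorem 2.** *There are absolute constants $C$ and $q_0$ with the following property. Run Algorithm 2, which receives no information about $\|x_\star\|$, on any $1$-smooth convex $f$ with a minimizer $x_\star$. The dimension, initial history and budget are arbitrary. Whenever its current history is $\mathcal H$ and $q\ge q_0$ queries remain, its eventual output satisfies*
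$$f(x_{\rm out})-f_\star\le\Big(1+\frac{C\log q}{q^{1/4}}\Big)V_q(\mathcal H,\|x_\star\|).$$

Thus Algorithm 2 asymptotically matches every achievable guarantee expressed in terms of the initial distance. Indeed, suppose some deterministic continuation from $(\mathcal H,q)$ guarantees a gap of at most $\varphi(\|x_\star\|)$, with $\varphi$ nondecreasing. Under the dimension condition, Theorem 1 gives $\varphi\ge V_q(\mathcal H,\cdot)$. Algorithm 2 therefore guarantees $(1+o(1))\varphi(\|x_\star\|)$ without being told $\varphi$.

SPGM is far from having this property, even if it may return its best point.

**Proposition 1.** *For all $N\ge2$ and $d\ge2$, there is a $1$-smooth convex $f$ with a minimizer $x_\star$ such that the following holds. Let $\mathcal H_1$ be the record at $x_0$. Every point $x_n$ or $x_n^+$, $n\le N$, generated by SPGM has a positive gap of at least $\frac N7V_{N-1}(\mathcal H_1,\|x_\star\|)$.*

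On these instances, Algorithm 2 beats SPGM by a factor $\Omega(N)$. Some loss in Theorem 2 is unavoidable.

**Proposition 2.** *There is an absolute constant $c>0$ such that, for all large $q$ and all $d\ge q+2$, some one-record history $\mathcal H$ has the following property. For every deterministic method that is not given the radius, there are $R$ and $f\in\mathcal F_R^{\mathcal H}$ on which its gap is positive and at least $(1+c/q)V_q(\mathcal H,R)$.*

### 1.3 Related work

**Subgame perfect methods.** The closest results are [1, 2], both for the normalized gap. For nonsmooth Lipschitz problems with a supplied radius, Grimmer and Wang [10] proved that the Kelley-like method of Drori and Teboulle [12] is subgame perfect. In [11], they use the affine cuts defining $m_{\mathcal H}$, together with a supplied radius, to derive primal-dual guarantees. We know of no earlier result on optimal continuation for all radii at once.

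**Exact lower bounds.** Our hard function adapts the orthogonal chains of Drori [5] and Drori and Taylor [6]. Attaching a chain to an observed history is an idea of [1]. Orienting one new direction per query, which gives the threshold $q+1$, is due to [2]. Drori [7] solved the static problem under weighted initial conditions involving the distance, gap and gradient norm.

**Gradient methods with memory.** Program (2) is an optimized estimate function in the sense of Nesterov [13]. Florea and Nesterov [9] solve a closely related program to improve their guarantee at runtime. Our certificates are the auxiliary vectors of [1] with an added constant.

**Combining algorithms.** Algorithm 2 is motivated by Blackwell's principle that a player who can enforce each supporting halfspace of a convex set can approach the set [14]. Sharing one gradient among several learners appears in MetaGrad [15]. We borrow log-barrier weights from bandit learning [16, 17], and the treatment of inactive runs from sleeping experts [18]. The additional ingredient needed for acceleration is Lemma 7. Carmon and Hinder [19] study the price of an unknown radius in stochastic optimization.

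### 1.4 Outline

Section 2 collects background. Sections 3 and 4 prove the two halves of Theorem 1. Section 5 proves Theorem 2, and Section 6 proves Propositions 1 and 2. Two elementary proofs are deferred to Appendix A.

## 2 Preliminaries

### 2.1 Interpolation and Moreau envelopes

**Lemma 1** ([8, Corollary 1]). *Finitely many triples $(x_i,f_i,g_i)$ come from a $1$-smooth convex function if and only if*
$$f_i^+\ge f_j^++\langle g_j,x_i^+-x_j^+\rangle\qquad\text{for all }i,j.$$

Hence $m(x_i^+)=f_i^+$. In particular, $y\in\mathcal C$, so (2) is feasible. For any $f$ agreeing with $\mathcal H$, Lemma 1 and the descent lemma give
$$m(x_\star)\le f_\star\le f(y)\le u.\tag{4}$$
Thus $x_\star\in\mathcal C$ and $\|x_\star\|\ge R_{\mathcal H}$.

We also use standard facts about the Moreau envelope $f(x)=\min_w\{h(w)+\frac12\|x-w\|^2\}$ of a finite maximum $h$ of affine functions [20].

- The function $f$ is convex and $1$-smooth, with the same minimizers and minimum value as $h$.
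- We have $\nabla f(x)=g$ if and only if $g\in\partial h(x-g)$. In that case, $f(x)^+=h(x-g)$.
- If $\lambda\le h$ is affine with slope $g$, then $f\ge\lambda-\frac12\|g\|^2$.

### 2.2 The OGM recurrence

The increments satisfy $\delta(\tau)^2=2(\tau+\delta(\tau))$ and $\bar\delta(\tau)^2=\tau+\bar\delta(\tau)$. We call $s=\sqrt{2\tau}$ the *scale* of $\tau$. Each OGM step increases the scale by about one.

**Lemma 2.** *For $q\ge1$ and $\tau\ge 0$ with scale $s$,*
$$q+1\le\sqrt{2\Theta_q(\tau)}\le s+q+3+\log q,\qquad \Theta_q(\tau)-\Theta_{q-1}(\tau)\ge q+1.$$

## 3 Subgame perfect strategies for a known radius

### 3.1 Certificates

A triple $(\tau,z,c)$ with $\tau\ge0$ is a *certificate* for $\mathcal H$ if
$$\tau(m(w)-u)+\tfrac12\|w\|^2\ge c+\tfrac12\|w-z\|^2\qquad\text{for all }w\in\mathcal C.$$
Taking $w=x_\star$ and using (4), we obtain
$$\tau(u-f_\star)+\tfrac12\|z-x_\star\|^2\le\tfrac12\|x_\star\|^2-c.\tag{5}$$

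**Lemma 3.**

1. *The triple $(\tau,z(\tau),\Psi(\tau))$ is a certificate, and every certificate has $c\le\Psi(\tau)$.*
2. *Certificates remain valid when records are added. The value $\Psi_{\mathcal H}(\tau)$ is nondecreasing in $\mathcal H$ and nonincreasing in $\tau$.*
3. *The point $z(\tau)$ lies in $\mathcal S_{\mathcal H}$ and is continuous in $\tau\ge0$.*

*Proof.* The first claim follows from strong convexity of the objective in (2). Adding records increases $m$, decreases $u$ and shrinks $\mathcal C$. Together with $m-u\le0$ on $\mathcal C$, this proves the second claim.

Projection onto $\mathcal S_{\mathcal H}$ preserves $m$ and does not increase the norm, so $z(\tau)\in\mathcal S_{\mathcal H}$. Evaluating the certificates for $\tau$ and $\tau'$ at each other's minimizers and adding gives
$$\|z(\tau)-z(\tau')\|^2\le(\tau-\tau')\big(m(z(\tau'))-m(z(\tau))\big).$$
Since $m$ is Lipschitz, so is $z(\cdot)$. ∎

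The next lemma updates a certificate using a query at an arbitrary point.

**Lemma 4.** *Let $(\tau,z,c)$ be a certificate for $\mathcal H$. Let $\mathcal H'$ add a record at $x$ with gradient $g$. If $v\ge0$ and*
$$\tfrac12v^2\|g\|^2\le\tau\max\{0,\langle g,y_{\mathcal H}-x^+\rangle\}+v\langle g,z-x^+\rangle,\tag{6}$$
*then $(\tau+v,z-vg,c)$ is a certificate for $\mathcal H'$.*

*Proof.* Let primes refer to $\mathcal H'$. Lemma 1 gives $u-u'\ge\max\{0,\langle g,y-x^+\rangle\}$. We also have $m'\ge m$ and $m'(w)-u'\ge\langle g,w-x^+\rangle$. So for $w\in\mathcal C'\subseteq\mathcal C$,
$$\begin{aligned}
&(\tau+v)(m'(w)-u')+\tfrac12\|w\|^2\\
&\quad\ge c+\tfrac12\|w-z\|^2+\tau(u-u')+v\langle g,w-x^+\rangle\\
&\quad=c+\tfrac12\|w-z+vg\|^2+\Big[\tau(u-u')+v\langle g,z-x^+\rangle-\tfrac12v^2\|g\|^2\Big].
\end{aligned}$$
The bracket is nonnegative by (6). ∎

The usual OGM induction (see [1, Section 2.2]) takes the following form.

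**Lemma 5.** *Let $(\tau,z,c)$ be a certificate and let $x=(\tau y+vz)/(\tau+v)$.*

1. *If $v=\delta(\tau)$, then after querying $x$, the triple $(\tau+v,z-v\nabla f(x),c)$ is a certificate.*
2. *If $v=\bar\delta(\tau)$, then $\Theta_0(\tau)(f(x)-f_\star)\le\frac12\|x_\star\|^2-c$.*

*Proof.* Let $g=\nabla f(x)$. By the choice of $x$,
$$\tau\langle g,y-x^+\rangle+v\langle g,z-x^+\rangle=(\tau+v)\|g\|^2.$$
In the first case $\tau+v=v^2/2$, so (6) holds.

In the second case $\tau+v=v^2$. Add the inequalities $u\ge f(x)^++\langle g,y-x^+\rangle$ and $f_\star\ge f(x)^++\langle g,x_\star-x^+\rangle$ with weights $\tau$ and $v$. This gives
$$(\tau+v)(f(x)-f_\star)\le\tau(u-f_\star)+v\langle g,z-x_\star\rangle-\tfrac12v^2\|g\|^2\le\tau(u-f_\star)+\tfrac12\|z-x_\star\|^2.$$
Now apply (5). ∎

### 3.2 The method and its guarantee

Call $\mathcal H$ *solved* if $m\ge u$ everywhere. In that case $y$ is a minimizer by (4), $\Psi$ is constant, and $V_q=0$.

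**Lemma 6.** *If $\mathcal H$ is not solved, the infimum in (3) is attained.*

> **Algorithm 1 (known radius).** Given $\mathcal H$, $q$ and $R$, repeat:
>
> 1. If $\mathcal H$ is solved, output $y$. Otherwise let $\tau$ attain (3).
> 2. If $q=0$, output $(\tau y+\bar\delta(\tau)z(\tau))/(\tau+\bar\delta(\tau))$.
> 3. Query $(\tau y+\delta(\tau)z(\tau))/(\tau+\delta(\tau))$, add the record to $\mathcal H$, and decrease $q$ by one.

*Proof of the upper bound in Theorem 1.* By Lemma 5, each query produces a history $\mathcal H'$ with $\Psi_{\mathcal H'}(\tau+\delta(\tau))\ge\Psi_{\mathcal H}(\tau)$. Therefore
$$V_{q-1}(\mathcal H',R)\le\frac{R^2/2-\Psi_{\mathcal H}(\tau)}{\Theta_{q-1}(\tau+\delta(\tau))}=V_q(\mathcal H,R).$$
An output in step 1 has gap zero. By Lemma 5, an output in step 2 has gap at most the current value of $V_0$. ∎

## 4 Dynamic lower bounds

### 4.1 Overview of the construction

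Bob places the component of $x_\star$ in $\mathcal S_{\mathcal H}$ at $z(\tau)$. He spends the remaining radius on a chain of $q+1$ orthogonal directions, of which each query reveals at most one. Varying $\tau$ and the height of the chain produces every feasible radius.

### 4.2 Construction

Let $a(\tau)=u-m(z(\tau))\ge0$. Call $(\tau,a)$ *admissible* if either $a=a(\tau)$, or $\tau=0$ and $0\le a\le a(0)$. For such a pair,
$$\Psi(\tau)=\tfrac12\|z(\tau)\|^2-\tau a.$$
Starting from $\tau_0=\tau$ and $a_0=a$, define for $k=0,\dots,q$
$$v_k=\begin{cases}\delta(\tau_k)&k<q,\\ \bar\delta(\tau_k)&k=q,\end{cases}\qquad \tau_{k+1}=\tau_k+v_k,\qquad \gamma_k=\frac{a_k}{v_k},\qquad a_{k+1}=a_k-\gamma_k.$$
Since $v_k\ge1$, the $a_k$ are nonnegative and nonincreasing. Set
$$R(\tau,a)^2=\|z(\tau)\|^2+\sum_{k=0}^q a_kv_k.$$

For $k<q$, the identity $\tau_{k+1}=v_k^2/2$ gives $\tau_{k+1}a_{k+1}=\tau_ka_k+a_kv_k/2$. Similarly, $\tau_{q+1}=v_q^2$ gives $\tau_{q+1}(a_q-\gamma_q/2)=\tau_qa_q+a_qv_q/2$. Summing these identities yields
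$$a_q-\frac{\gamma_q}2=\frac{R(\tau,a)^2/2-\Psi(\tau)}{\Theta_q(\tau)}.\tag{7}$$

Put $\phi=u-a$. For orthonormal $e_0,\dots,e_q\in\mathcal S_{\mathcal H}^\perp$, define
$$h_k(w)=\max\Big\{m(w),\ \phi,\ \max_{0\le j\le k}\big(\phi+a_j+\sqrt{\gamma_j}\langle e_j,w\rangle\big)\Big\}.$$
Let $f_{\rm hard}$ be the Moreau envelope of $h_q$.

### 4.3 Lower bound guarantees

**Proposition 3.** *Suppose $\dim\mathcal S_{\mathcal H}^\perp\ge q+1$. Let $(\tau,a)$ be admissible and $R=R(\tau,a)$. Then $f_{\rm hard}\in\mathcal F_R^{\mathcal H}$. For every deterministic method, the $e_k$ can be chosen so that its gap on $f_{\rm hard}$ is at least $(R^2/2-\Psi(\tau))/\Theta_q(\tau)$.*

*Proof.* At $x_i^+\in\mathcal S_{\mathcal H}$, every piece added to $m$ has value at most $u\le f_i^+$. Thus $h_q(x_i^+)=f_i^+$ and $g_i\in\partial h_q(x_i^+)$, so $f_{\rm hard}$ agrees with $\mathcal H$. The point
$$x_\star=z(\tau)-\sum_{k=0}^q\sqrt{a_kv_k}\,e_k$$
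has norm $R$. There, every chain piece equals $\phi$, and $m(x_\star)=m(z(\tau))\le\phi$. Hence $x_\star$ is a minimizer and $f_\star=\phi$.

We may assume that the method makes exactly $q$ queries $\hat x_0,\dots,\hat x_{q-1}$. Call its output $\hat x_q$. Let $\mathcal S_k=\mathcal S_{\mathcal H}+\operatorname{span}\{e_0,\dots,e_{k-1}\}$. On receiving $\hat x_k$, Bob chooses a unit vector $e_k\perp\mathcal S_k$ with $\hat x_k\in\mathcal S_k+\mathbb R_+e_k$. If $k<q$, he answers using the envelope of $h_k$.

We check that this answer agrees with $f_{\rm hard}$. Let $g$ be the reported gradient and $w=\hat x_k-g$. Since $g$ is a convex combination of slopes of $h_k$, we have $w\in\mathcal S_{k+1}$ and $\langle e_k,w\rangle\ge-\sqrt{\gamma_k}$. For every $j>k$, it follows that
$$h_k(w)\ge\phi+a_k-\gamma_k\ge\phi+a_j=\phi+a_j+\sqrt{\gamma_j}\langle e_j,w\rangle.$$
So $h_q(w)=h_k(w)$. As $h_q\ge h_k$, we also have $g\in\partial h_q(w)$. The two envelopes therefore have the same value and gradient at $\hat x_k$.

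Finally, $\langle e_q,\hat x_q\rangle\ge0$, so the last chain piece gives $f_{\rm hard}(\hat x_q)\ge\phi+a_q-\gamma_q/2$. Apply (7). ∎

*Proof of the lower bound in Theorem 1.* The pair $(0,0)$ gives the envelope of $\max\{m,u\}$, which belongs to $\mathcal F^{\mathcal H}_{R_{\mathcal H}}$ in every dimension. This settles the solved case, where $V_q=0$.

Otherwise, choose $w$ with $m(w)<u$. Since
$$-\tau a(\tau)\le\Psi(\tau)\le\tau(m(w)-u)+\tfrac12\|w\|^2,$$
we have $\liminf_{\tau\to\infty}a(\tau)>0$. Hence $R(\tau,a(\tau))^2\ge a(\tau)v_0\to\infty$. By Lemma 3, the admissible pairs form a connected set on which $R(\tau,a)$ is continuous. Also $R(0,0)=R_{\mathcal H}$. Every $R\ge R_{\mathcal H}$ therefore occurs, and Proposition 3 gives a gap of at least $V_q(\mathcal H,R)$. ∎

**Remark 1 (the normalized game).** By [2, Proposition 2.1], the possible pairs $(x_\star,f_\star)$ are exactly those with $m(x_\star)\le f_\star\le u$. The history parameter $\vartheta$ of [2] is thus the supremum of the $\tau$ admitting a certificate with $c=0$:
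$$\vartheta=\sup\{\tau:\Psi(\tau)\ge0\}.$$
On SPGM's histories, $\vartheta$ is the optimal value of its subproblem [2, Section 2.3], so $\tau_{n,N}=\Theta_{N-n}(\vartheta)$.

If $\vartheta=\infty$, the history is solved. Otherwise $\Psi(\vartheta)=0$, and evaluating a certificate $(\vartheta,z,0)$ at $w=z(\vartheta)$ forces $z=z(\vartheta)$. So SPGM is Algorithm 1 with $\tau=\vartheta$ in step 1. Taking $\tau=\vartheta$ in (3) gives $V_q(\mathcal H,R)\le R^2/(2\Theta_q(\vartheta))$. Equality holds at $R=R(\vartheta,a(\vartheta))$, by Proposition 3 and the upper bound of Theorem 1. For this last step, we may embed $\mathcal H$ in a larger space, which leaves $\Psi$ unchanged.

## 5 A radius-free method

To match (3) for all $R$, we need to advance the certificates for all $\tau$, each by about one unit of scale per query. Serving $K$ certificates in turn would slow each by a factor $K$. Instead, we let them share every query.

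### 5.1 Sharing one query

**Lemma 7.** *Let $(s_j^2/2,z_j,c_j)$ be finitely many certificates with $s_j>0$, and let $\pi$ be a probability vector. Query*
$$x=\frac{y+\sum_j\theta_jz_j}{1+\sum_j\theta_j},\qquad\theta_j=\frac{2\pi_j}{s_j}.\tag{8}$$
*Suppose $g=\nabla f(x)\ne0$, and define*
$$\kappa=\frac{\max\{0,\langle g,y-x^+\rangle\}}{\|g\|^2},\qquad\beta_j=\frac{\langle g,z_j-x^+\rangle}{s_j\|g\|^2},\qquad Y_j=\beta_j+\sqrt{\beta_j^2+\kappa}.\tag{9}$$
*Then $Y_j\ge0$ and $\sum_j\pi_jY_j\ge1$. Moreover, for every $Y\in[0,Y_j]$,*
$$\big(s_j^2/2+s_jY,\ z_j-s_jYg,\ c_j\big)\tag{10}$$
*is a certificate for the extended history.*

*Proof.* With $v=s_jY$, condition (6) reads $Y^2\le\kappa+2\beta_jY$. The corresponding quadratic has one nonpositive root, and its other root is $Y_j\ge0$. This proves (10).

Let $\bar\beta=\sum_j\pi_j\beta_j$. By (8),
$$\kappa+2\bar\beta\ge\frac{\langle g,\ y-x^++\sum_j\theta_j(z_j-x^+)\rangle}{\|g\|^2}=1+\sum_j\theta_j\ge1.$$
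The map $\beta\mapsto\beta+\sqrt{\beta^2+\kappa}$ is convex, so
$$\sum_j\pi_jY_j\ge\bar\beta+\sqrt{\bar\beta^2+\kappa}\ge\bar\beta+|1-\bar\beta|\ge1.\qquad∎$$

Bob decides how the gains $Y_j$ are distributed, but he cannot push their average below one. We will choose $\pi$ so that no certificate falls far behind.

### 5.2 The method

A *run* is a certificate that is repeatedly updated by (10).

> **Algorithm 2 (radius-free).** Given a history and a budget, do the following. While $r\ge1$ queries remain, execute a phase of $T=\lceil r/2\rceil$ rounds. Then output $y$. Add every response to the history, and stop at once if a query has zero gradient, returning that point.
>
> *Setting up a phase.* Let $J=\lceil T^{1/4}\rceil$ and $b=\lceil T/J\rceil$. Rounds $1,1+b,1+2b,\dots$ are *checkpoints*, and the other rounds are *shared*.
>
> - Assign to the first checkpoint one run for each initial scale $T^{2k/J^2}$, $k=0,\dots,J^2$.
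> - Assign to each later checkpoint one run for each initial scale $T^{2k/J}$, $k=0,\dots,J$.
> - Let $K$ be the number of runs and set $\eta=\sqrt{K/T}$. Give each run a score $p_j=0$.
>
> *Checkpoint round.* Query $z(0)$. Then, using the extended history, start each assigned run from the certificate $(s^2/2,z(s^2/2),\Psi(s^2/2))$, where $s$ is its initial scale.
>
> *Shared round.* A run is *active* if it has started and $p_j<T$.
>
> 1. Find the unique $\ell<\min_jp_j$ for which the weights $\omega_j=1/(p_j-\ell)$ satisfy $\sum_{j=1}^K\omega_j=\eta$.
> 2. Let $\pi$ be proportional to $\omega$ on the active runs. Query (8) and compute (9) for these runs. If none is active, query $y$.
> 3. Update each active run by (10) with $Y=\hat Y_j:=Y_j/\sum_i\pi_iY_i$. For every other run, set $\hat Y_j=1$.
> 4. Replace each $p_j$ by $p_j+\hat Y_j$.

Lemma 7 gives $0\le\hat Y_j\le Y_j$ for active runs. By Lemmas 3 and 7, every run therefore remains a valid certificate, with its original constant $c$.

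### 5.3 Bounds on the convergence rate

We may assume that the method does not stop early, since it then returns a minimizer. All implied constants in this subsection are absolute. A phase has at most $J$ checkpoints, so
$$\sqrt T\le K\le2J^2\le8\sqrt T.$$

**Lemma 8.** *A run started in round $t$ with scale $s$ ends its phase with scale at least $s+T-t-D$, where $D=O(T^{3/4}\log 2T)$.*

*Proof.* **Size of one gain.** Consider a shared round. The normalization in step 3 gives
$$\sum_{j=1}^K\omega_j\hat Y_j=\eta.\tag{11}$$
Some $\omega_j$ is at least $\eta/K$, and all scores are nonnegative, so $\ell\ge-K/\eta$. For an active run, (11) yields
$$\hat Y_j\le\eta(p_j-\ell)\le G:=\eta T+K=O(T^{3/4}).$$
Inactive runs gain one per shared round, so no score ever exceeds $2T+G$.

**Growth of all scores.** Define
$$\Phi(p)=\max_{\ell<\min_jp_j}\Big\{\eta\ell+\sum_{j=1}^K\log(p_j-\ell)\Big\}.$$
The maximizer is the $\ell$ of step 1, and it remains feasible for $p+\hat Y$. Since $\hat Y\ge0$, (11) implies
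$$\Phi(p+\hat Y)-\Phi(p)\ge\sum_j\log(1+\omega_j\hat Y_j)\ge\log(1+\eta)\ge\eta-\eta^2/2.$$
Taking $\ell=-1$ shows that $\Phi(0)\ge-\eta$. The number of shared rounds is between $T-J$ and $T$. So the final scores satisfy
$$\Phi(p)\ge\eta\,(T-J-1-\eta T/2).$$
For the final scores, the maximizing $\ell$ again satisfies $\ell\ge-K/\eta$. Hence $p_j-\ell\le2T+G+K/\eta\le16T$, and
$$\min_jp_j\ge\ell\ge T-J-1-\frac{\eta T}2-\frac K\eta\log(16T)=T-O(T^{3/4}\log2T).$$
A run collects a score of less than $t$ before starting in round $t$. It is then active until its score reaches $T$. Its gains while active therefore sum to at least $T-t-O(T^{3/4}\log2T)$.

**From gains to scale.** A gain $Y\le G$ changes a scale $\sigma$ to $\sigma'=\sqrt{\sigma^2+2\sigma Y}$. Writing $\rho=\sigma'/\sigma\ge1$, we have $\sigma'-\sigma=2Y/(1+\rho)$. Thus
$$Y-(\sigma'-\sigma)=Y\,\frac{\rho-1}{\rho+1}\le\frac G2\log\rho.$$
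These errors sum to at most $\frac G2\log(s_{\rm end}/s)$, where $s_{\rm end}$ is the final scale. If $s_{\rm end}\ge s+T$, the lemma holds. Otherwise $s_{\rm end}/s\le1+T$, because $s\ge1$, and the total error is $O(T^{3/4}\log2T)$. ∎

We now pass from the finitely many runs to all scales and all starting times. Let $\psi_t(s)$ denote $\Psi(s^2/2)$ for the history after $t$ rounds of the phase. By Lemma 3, it is nondecreasing in $t$ and nonincreasing in $s\ge0$.

**Lemma 9.** *For all $0\le t\le T$ and $s\ge0$, there is an $s'\in[s,s+T-t]$ with $\psi_T(s')\ge\psi_t(s)$ whose delay $\Lambda=s+T-t-s'$ satisfies*
$$\Lambda\le O(\log2T)\cdot\begin{cases}T^{3/4}+sT^{-1/4}&\text{if }t>0,\\ T^{3/4}+s^{1/2}T^{1/4}&\text{if }t=0.\end{cases}$$

*Proof.* By monotonicity, any candidate $s'$ above $s+T-t$ can be lowered to that value. The choice $s'=s$ is always valid and has delay $T-t$. It suffices if $s>T^2$. It also suffices if no checkpoint follows round $t$, since then $T-t<b=O(T^{3/4})$.

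Otherwise, let $t'\le t+b$ be the next checkpoint. Let $s_0$ be its largest initial scale not exceeding $\max\{s,1\}$. We claim that $\psi_{t'}(s_0)\ge\psi_t(s)$. For $s\ge1$, this is monotonicity. For $s<1$, we have $s_0=1$. The checkpoint query is the step of Lemma 5 with $\tau=0$, so
$$\psi_{t'}(1)\ge\psi_{t'}(2)\ge\psi_{t'-1}(0)\ge\psi_t(s).$$

The run started from $s_0$ therefore ends at a scale $s_{\rm end}$ with $\psi_T(s_{\rm end})\ge\psi_t(s)$. Use the larger of $s$ and $s_{\rm end}$. By Lemma 8,
$$\Lambda\le\min\{T,\ s-s_0+b+D\}.$$
If $t>0$, then $s_0\ge sT^{-2/J}$, so $s-s_0\le2sT^{-1/4}\log T$. If $t=0$, the finer grid gives $s-s_0\le2sT^{-1/2}\log T$. In that case, we conclude using $\min\{T,sT^{-1/2}\}\le s^{1/2}T^{1/4}$. ∎

*Proof of Theorem 2.* Suppose the history is $\mathcal H$ and $q\ge2$ queries remain. Fix any $\tau\ge0$. Let $s$ be its scale and $\bar s=s+q$.

The phase containing the next query has length between $q/2$ and $q$. The $i$th phase after it has length at most $2^{1-i}q$. Apply Lemma 9 to the rest of the current phase, and then to each later phase with $t=0$. All scales involved are at most $\bar s$. The bounds for the later phases sum geometrically, so the total delay is
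$$O(\log q)\big(q^{3/4}+\bar sq^{-1/4}+\bar s^{1/2}q^{1/4}\big)=O(\bar s\,q^{-1/4}\log q),$$
where we used $q\le\bar s$. Thus the final history $\mathcal H'$ satisfies $\Psi_{\mathcal H'}(s'^2/2)\ge\Psi_{\mathcal H}(\tau)$ for some
$$s'\ge\bar s\,\big(1-O(q^{-1/4}\log q)\big).$$

By Lemma 2, $2\Theta_q(\tau)\le(\bar s+3+\log q)^2$. For $q$ above an absolute constant, (4) and (5) now give
$$f(y_{\mathcal H'})-f_\star\le\frac{\|x_\star\|^2/2-\Psi_{\mathcal H}(\tau)}{s'^2/2}\le\big(1+O(q^{-1/4}\log q)\big)\frac{\|x_\star\|^2/2-\Psi_{\mathcal H}(\tau)}{\Theta_q(\tau)}.$$
Neither the output nor the implied constant depends on $\tau$. Taking the infimum over $\tau$ completes the proof. ∎

### 5.4 Running costs

With a budget of $N$ queries, Algorithm 2 stores the history and $O(\sqrt N)$ further vectors. A shared round requires one scalar root and $O(d\sqrt N)$ arithmetic operations. Program (2) is solved only at checkpoints, $O(\sqrt N)$ times in total.

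## 6 Comparisons and limits

In this section, $e_1,e_2$ are coordinate vectors and $w_1,w_2$ are the corresponding coordinates of $w$.

### 6.1 SPGM can lose a linear factor

*Proof of Proposition 1.* Fix $N$, let $\sigma>0$ be small, and put $\zeta=2N\sigma^2$. Implied constants in this proof may depend on $N$. Let $f$ be the envelope of
$$h(w)=\max\big\{1-w_1,\ \tfrac12(w_1-1-3\zeta),\ -\sigma w_2\big\}.$$
Then $f_\star=-\zeta$, attained at $x_\star=(1+\zeta)e_1+2N\sigma e_2$. Its norm $R$ satisfies $R^2-1=4N(N+1)\sigma^2+\zeta^2$.

The first record has $g_0=-e_1$, $x_0^+=e_1$ and $f_0^+=0$. For this history,
$$m(w)=1-w_1,\qquad\Psi(0)=\tfrac12,\qquad \Psi(\tau)=\tau-\tfrac12\tau^2\ \text{ and }\ z(\tau)=\tau e_1\ \text{ for }\tau\ge1.\tag{12}$$
Taking $\tau=0$ in (3) and using Lemma 2 gives, for small $\sigma$,
$$V_{N-1}(\mathcal H_1,R)\le(R^2-1)/N^2\le7\sigma^2.$$

We follow SPGM using Remark 1. Its first step has $\vartheta=2$ and $x_1=\frac{1+\sqrt5}2e_1$. Only the second piece of $h$ is active at $x_1-\frac12e_1$, so $g_1=\frac12e_1$. From then on, $m$ contains the first two pieces of $h$. In particular, $m\ge-\zeta$ and $u\le0$.

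Consider any later step, and let $z=z(\vartheta)$. Since $z\in\mathcal C$, we have $\langle e_1,z\rangle\ge1$. Since $x_\star\in\mathcal C$ minimizes $m$, optimality in (2) gives $\|z\|\le R$. Hence
$$|\langle e_2,z\rangle|\le\sqrt{R^2-1}=O(\sigma).$$
Moreover, $\Psi(\vartheta)=0$ implies $\frac12\le\frac12\|z\|^2=\vartheta(u-m(z))\le\vartheta\zeta$. The step therefore puts weight $O(\vartheta^{-1/2})=O(\sigma)$ on $z$, and the rest on $y$.

Let $B_n=\max_{i\le n}\langle e_2,x_i^+\rangle$, so that $B_1=0$. Every gradient of $f$ has second coordinate in $[-\sigma,0]$. Hence $B_n\le B_{n-1}+\sigma+O(\sigma^2)$ for $n\ge2$. Every generated point $x\in\{x_n,x_n^+\}$ thus has $\langle e_2,x\rangle\le(N-1)\sigma+O(\sigma^2)$. For small $\sigma$, the third piece of $h$ gives
$$f(x)-f_\star\ge\zeta-\sigma\langle e_2,x\rangle-\tfrac12\sigma^2\ge(N+\tfrac12)\sigma^2-O(\sigma^3)\ge N\sigma^2.\qquad∎$$

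### 6.2 Exact optimality at all radii is impossible

*Proof of Proposition 2.* Take $\mathcal H=\{(0,\frac12,-e_1)\}$, which satisfies (12). By Lemma 2,
$$\Theta_q(\tau)/\Theta_{q-1}(\tau)\ge1+\Omega(1/q)\qquad\text{uniformly for }0\le\tau\le q^2.\tag{13}$$
Let $x$ be the method's first query and $\xi=\langle e_1,x\rangle$. In each case below, Lemma 1 shows that the response extends $\mathcal H$ to a history $\mathcal H'$. Also $\dim\mathcal S_{\mathcal H'}^\perp\ge q$, so Proposition 3 applies to $(\mathcal H',q-1)$.

**Case 1 ($\xi\ge4$).** Answer with gradient $e_1$ and $f(x)^+=\xi-4$. Then $m_{\mathcal H'}(w)=\max\{1-w_1,w_1-3\}$ and $u_{\mathcal H'}=0$, so $\Psi_{\mathcal H'}(2)=0$. Proposition 3 with $\tau=2$ gives a radius $R>0$ and a gap of at least $R^2/(2\Theta_{q-1}(2))$. On the other hand, $V_q(\mathcal H,R)\le R^2/(2\Theta_q(2))$. Apply (13).

**Case 2 ($\xi<4$).** Answer with gradient $-e_1$ and $f(x)^+=-\xi$. Then $m$ is unchanged, and $u_{\mathcal H'}=1-\alpha$ for some $\alpha\in[1,5)$. For $\tau=q^2$ with $q$ large, we have $\Psi_{\mathcal H'}(\tau)=\alpha\tau-\tau^2/2$. Proposition 3 gives a radius $R$ and an instance with
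$$f(x_{\rm out})-f_\star\ge\frac{R^2/2+\tau^2/2-5\tau}{\Theta_{q-1}(\tau)},\qquad\text{while}\qquad V_q(\mathcal H,R)\le\frac{R^2/2+\tau^2/2-\tau}{\Theta_q(\tau)}.$$
The ratio of the numerators is at least $1-8/(q^2-2)$. Apply (13). ∎

## 7 Conclusion and discussion

After the first oracle response, the difficulty of smooth convex minimization is described by a concave function of the squared initial distance. Theorem 1 computes this function, of which the guarantees in [1, 2] are one tangent. Theorem 2 attains the whole function asymptotically, with no more information than SPGM uses.

We have not determined the exact price of not knowing the radius. The best factor lies between $1+\Omega(1/q)$ and $1+O(q^{-1/4}\log q)$. Algorithm 2 also needs its budget in advance, and we make no claim about its practical performance at small budgets. Closing this gap and removing the budget remain open.

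## A Deferred proofs

*Proof of Lemma 2.* The successive scales satisfy $s_0=s$ and
$$s_{k+1}=\delta(s_k^2/2)=1+\sqrt{1+s_k^2}.$$
Thus $2\le s_1\le s+2$. For $k\ge1$, we have $s_k\ge k+1$ and $s_{k+1}\le s_k+1+\frac1{2(k+1)}$. It follows that
$$q+1\le s_q\le s+q+1+\tfrac12\log q.$$
The first claim follows because
$$\sqrt{2\Theta_q(\tau)}=\frac{1+\sqrt{1+2s_q^2}}{\sqrt2}\in[s_q,\ s_q+\sqrt2].$$
Since $\bar\delta$ is increasing,
$$\Theta_q(\tau)-\Theta_{q-1}(\tau)\ge\tfrac12(s_q^2-s_{q-1}^2)=s_q\ge q+1.\qquad∎$$

*Proof of Lemma 6.* Let $B(\tau)$ be the quotient in (3), which is continuous by Lemma 3. Let $a_\infty=u-\inf m\in(0,\infty]$. Substituting any fixed $w\in\mathcal C$ in (2) and using $\Theta_q(\tau)/\tau\to1$ gives $\liminf_{\tau\to\infty}B(\tau)\ge u-m(w)$. Hence this lower limit is at least $a_\infty$.

It remains to find a $\tau$ with $B(\tau)<a_\infty$. This is immediate if $a_\infty=\infty$. Otherwise, $-\Psi(\tau)\le\tau a_\infty$ and $\Theta_q(\tau)\ge\tau+\sqrt\tau$. For large $\tau$, therefore,
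$$B(\tau)\le\frac{R^2/2+\tau a_\infty}{\tau+\sqrt\tau}<a_\infty.\qquad∎$$
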